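# The Price of Better NTK Conditioning: A Quartic Width Threshold for Training ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU separates similar data. Two inputs at a small angle $\theta$ have model gradients at an angle of order $\sqrt\theta$, and the neural tangent kernel (NTK) has condition number of order $1/\theta$ instead of $1/\theta^2$. At initialization, a width of about $\theta^{-2}$ suffices for this gain. We show that training uses the gain up, and we compute exactly how much of it there is.

Consider a network with $L$ hidden layers, all trained by gradient flow, and a dataset containing such a pair with label gap $\Delta$. We find a sharp critical width $m_*=2\pi^2\Delta^2/(L^2\theta^4)$. Above it, the pair is fitted on the time scale $1/\theta$. Below it, only a fraction $\sqrt{m/m_*}$ of the gap is fitted on that scale. The condition number and the training time are then at least those of a linear network, up to logarithmic factors.

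In the standard two-layer model the failure can be permanent. On four points, gradient descent never reaches small loss at widths up to $c\lambda^{-4}$, where $\lambda$ is the smallest NTK eigenvalue. Hence the factor $\lambda^{-4}$ in the classical global convergence theorems is necessary.

## 1 Introduction

Nonlinear activations affect optimization as well as expressivity. Liu, Bi, Hui and Liu [11] showed that ReLU enlarges the angle between the model gradients of similar inputs, and thereby lowers the NTK condition number. For inputs at angle $\theta$, their separation result needs width $m=\Omega(\theta^{-2})$. Since the NTK of a wide network changes little during training, they inferred that ReLU and depth accelerate gradient descent.

In this paper, we determine when this inference is valid. The better separation comes from the few *split* neurons, which are active on only one of the two inputs. Training pushes each of them until it is no longer split. Each can contribute only about $\theta/\sqrt m$ to the difference between the two predictions, and we prove that they are not replaced. The better conditioning is therefore a finite resource.

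*Connection with optimization theory.* The classical convergence theorems for ReLU networks require a width proportional to $\lambda^{-4}$ [6, 14, 16]. A width proportional to $\lambda^{-1}$ already reproduces the NTK at initialization, so one might suspect that the fourth power is an artifact of the proofs. We show that it is needed even for eventual convergence to zero loss.

**Contributions.**

- At every fixed depth, with all layers trained, we derive the limiting learning curve for widths between $\theta^{-2}$ (up to logarithms) and $O(\theta^{-4})$. It has a sharp threshold at $m_*$ (Theorems 3.1 and 3.2).
- Below $m_*$, the condition number grows from $\theta^{-1}$ to at least $\theta^{-2+o(1)}$, although the NTK changes by only $o(1)$ in norm (Theorem 4.1).
- In the two-layer model of [6], gradient descent can fail forever up to a constant fraction of the known sufficient width. For normalized data, the worst-case width needed for global convergence is $\Theta(n/\lambda^4)$ (Theorem 5.1 and Corollary 5.3).

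Section 2 gives the setting. Sections 3 and 4 treat deep networks, and Section 5 treats permanent failure. All proofs are in the appendix.

### 1.1 Related work

The dependence of the initial NTK spectrum on the activation, the depth and the data separation is studied in [1, 10, 11, 15]. Marreddy and Liu [12] show that Lipschitz labels have little weight on the small eigendirection created by a close pair. We treat the complementary case of different labels, which [11] singles out as difficult.

For two-layer ReLU networks, Du et al. [6] proved global convergence at width $O(n^6/\lambda^4)$. The dependence on $n$ was improved in [14, 16], but the power of $\lambda$ stayed. The deep-network bound of [18], which improves on [2], likewise has the fourth power of the inverse separation. Smaller widths suffice with a modified initialization [13], or for logistic loss under a margin condition [9]. Tight conditions for linearizing smooth models are given in [3]. We know of no earlier lower bound matching the fourth power.

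The closest failure results are those of Holzmüller and Steinwart [7] and Boursier and Flammarion [5], whose networks also get stuck near a linear regression fit. In [7], zero initial biases keep the kinks away from the data from the start. In [5], the initialization is small. Our network starts at the standard NTK initialization with a nonsingular kernel, and we locate the end of the failure up to a constant factor.

The accumulation of kinks at data points is described in [17]. Our treatment of sparse changes of activation patterns builds on [2].

## 2 Setup and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants.

**Network.** With $\sigma(z)=\max\{z,0\}$, we use the network of [11]:
$$\alpha^{(0)}=x,\qquad z^{(l)}=W^{(l)}\alpha^{(l-1)},\qquad \alpha^{(l)}=\sqrt{2/m}\,\sigma(z^{(l)}),\qquad f=z^{(L+1)}\in\mathbb R .$$
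There are $L\ge1$ hidden layers of width $m$. All weights $w$ are initially i.i.d. $\mathcal N(0,1)$.

**Data.** Fix $n\ge1$ pairwise non-parallel unit inputs $x_1,\dots,x_n$ with arbitrary labels. Add a unit input $x_0$ at angle $\theta$ from $x_1$, with a fixed label $y_0$ such that $\Delta=|y_0-y_1|>0$. The residuals are $r_i=y_i-f(x_i)$, and the loss is $\mathcal L=\frac12\sum_i r_i^2$.

**Model gradients and gradient flow.** At a vanishing preactivation, backpropagation may use either $0$ or $1$ for $\sigma'(0)$. A *model gradient* $\gamma_i$ is any convex combination of the resulting values of $\nabla f(x_i)$. A *gradient flow* is a locally Lipschitz curve satisfying
$$\dot w=\sum_{i=0}^n r_i\gamma_i$$
for almost every $t$, with measurable $\gamma_i(t)$. This is the usual differential inclusion [4], and it includes the Clarke flow. Our statements hold simultaneously for all its solutions.

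The NTK [8] along the flow is $K_{ij}(t)=\langle\gamma_i(t),\gamma_j(t)\rangle$. Its condition number is $\kappa(t)$. The angle between $\gamma_0(t)$ and $\gamma_1(t)$ is $\phi(t)$.

**Regime.** In Sections 2–4, we let $\theta\to0$ with $L$ and the original dataset fixed. We put $\Lambda=\log(1/\theta)$ and $T=\theta^{-2}\Lambda^{-8}$, and assume
$$m\ge\theta^{-2}\Lambda^{16},\qquad \sqrt m\,\theta^2\to\mu\in[0,\infty).$$
Limits of random quantities are in probability.

### 2.1 At initialization: the baseline for comparison

The phenomenon of [11] is present throughout this regime.

**Proposition 2.1.** *With probability tending to one, $\phi(0)\asymp\sqrt\theta$ and $\kappa(0)\asymp1/\theta$.*

For an infinitely wide linear network, $\phi=\theta$ and the NTK is a multiple of the Gram matrix [11]. Its condition number, and the time it needs to fit the pair, are at least of order $\theta^{-2}$. The initial NTK thus predicts that ReLU gives a speedup of order at least $1/\theta$.

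## 3 Better separation is used up by training

Let $a,v\sim\mathcal N(0,1)$ and $U\sim\mathrm{Unif}[0,1]$ be independent. Define
$$\Psi(s)=\frac1{\sqrt\pi}\sum_{l=1}^L\mathbb E\Big[|av|\min\big\{\sqrt2\,l\,|a|\,s,\ \mu|v|U\big\}\Big],\qquad s\ge0 .$$
This function is nondecreasing and Lipschitz, with
$$\Psi(\infty)=\frac{L\mu}{\sqrt2\,\pi}.$$
Let $s(\tau)$ solve $s'=\frac12(\Delta-\Psi(s))$ with $s(0)=0$.

**Theorem 3.1 (Learning curve).** *For every fixed $\tau>0$,*
$$\mathcal L(\tau/\theta)\ \to\ \tfrac14\big(\Delta-\Psi(s(\tau))\big)^2 .$$

Setting $\mu=\infty$ in the formula gives $\Psi(s)=L(L+1)s/\pi$. The curve is then $\frac14\Delta^2e^{-L(L+1)\tau/\pi}$, which is the NTK prediction. The second entry of the minimum records that a neuron stops helping once it is no longer split. For finite $\mu$, this makes $\Psi$ bounded.

**Theorem 3.2 (Critical width).** *Let*
$$m_*=\frac{2\pi^2\Delta^2}{L^2\theta^4}.$$
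*For any times $t=t(\theta)$ with $\theta t\to\infty$ and $t\le T$,*
$$\mathcal L(t)=\frac{\Delta^2}{4}\Big(1-\sqrt{m/m_*}\Big)_+^2+o(1).$$

Fix $\beta>0$. If $m\ge(1+\beta)m_*$, every fixed positive loss level is reached in time $O(1/\theta)$. If $m\le(1-\beta)m_*$, the loss stays on a positive plateau until time $\theta^{-2}\Lambda^{-8}$. If $m\ll m_*$, the fraction of the gap fitted by then tends to zero.

**Remark 3.3 (Depth).** Depth lowers the critical width by the factor $L^2$. No fixed depth changes the exponent four.

## 4 NTK conditioning along the training path

On the plateau, both the better separation and the better conditioning are lost.

**Theorem 4.1.** *We have $\sup_{t\le T}\|K(t)-K(0)\|\to0$. If moreover $\lim m/m_*<1$, then with probability tending to one,*
$$\phi(t)\le\theta\Lambda^5\qquad\text{and}\qquad\kappa(t)\ge\theta^{-2}\Lambda^{-10}$$
*for all $t\in[0,T]$ outside a set of measure $o(T)$.*

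Hence an almost constant NTK need not have an almost constant condition number.

## 5 Optimization failure

We now turn to the model of [6, 16]:
$$f(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(w_j\cdot x).$$
The $a_j$ are independent uniform signs and stay fixed. The $w_j$ start i.i.d. $\mathcal N(0,I)$ and are trained by gradient descent on $\mathcal L$, with step size $\eta$ and $\sigma'(0)=0$. Let $X$ be the matrix of unit inputs, with pairwise angles $\theta_{ij}$. Let $\lambda$ be the smallest eigenvalue of the infinite-width NTK
$$K^\infty_{ij}=(x_i\cdot x_j)\,\frac{\pi-\theta_{ij}}{2\pi}.$$

Take four points on the unit circle, at polar angles $-3\theta,-\theta,\theta,3\theta$, with labels
$$y=Y\,(-1,0,0,1).$$
Two neurons of opposite signs can fit these labels exactly.

**Theorem 5.1 (Permanent failure).** *For every $\beta>0$ there is $c_0>0$ with the following property. Let $\theta\le c_0$ and $1\le Y\le e^{1/\theta}$. Then $\lambda\asymp\theta$. If $0<\eta\le1/4$ and*
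$$Y^2/c_0\le m\le c_0Y^2\theta^{-4},$$
*then, with probability at least $1-\beta$, the loss is at least $0.09\,Y^2$ at every iteration.*

The linear trend in the labels first sweeps the kinks out of the data. Convex kinks collect at the left end and concave kinks at the right end. Once the trend has been fitted, the remaining residual keeps both kinds out.

The matching upper bound is essentially that of Oymak and Soltanolkotabi [14]. We include a proof in our normalization.

**Proposition 5.2.** *Consider any $n$ unit inputs with $\lambda>0$. If $\eta\le\|X\|^{-2}$ and $m\ge C_\beta\|X\|^6(\|y\|^2+n)/\lambda^4$, then, with probability at least $1-\beta$, we have $\mathcal L_t\le(1-\eta\lambda/8)^t\mathcal L_0$ for all $t$.*

Taking $Y=1$ shows that $\lambda^{-4}$ is optimal already for four points with bounded labels. For labels of bounded mean square, the dependence on $n$ is optimal too.

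**Corollary 5.3 (Optimal width).** *Fix $0<\eta\le1/4$. Consider all datasets of $n$ unit inputs, in any dimension, with $\|X\|\le2$, $\|y\|^2\le2n$ and $\lambda\ge\lambda_0$. Let $M$ be the least width from which on gradient descent converges to zero loss with probability at least $1/2$ on each of them. For $\lambda_0\le c$ and $4\le n\le e^{c/\lambda_0}$,*
$$M\asymp n/\lambda_0^4 ,$$
*with absolute constants.*

## 6 Conclusion and discussions

The better conditioning of ReLU is visible at width about $\theta^{-2}$, but fitting a close pair at the predicted speed takes width $\theta^{-4}$. The same mechanism makes the classical $\lambda^{-4}$ requirement necessary.

Our deep-network results concern gradient flow, with fixed depth and sample size, and they lose logarithmic factors in the length of the plateau. Permanent failure is proved for discrete gradient descent with a fixed outer layer. We do not know whether it occurs at comparable widths when all layers are trained.

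## A Preliminary results

By symmetry, assume $y_0>y_1$. A bar denotes a value at initialization. Put
$$H=\frac1{\theta\sqrt m},\qquad h=H\Lambda,\qquad h'=H\Lambda^{-2},\qquad \varepsilon=\Lambda\sqrt H .$$
Then $c\theta\le H\le\Lambda^{-8}$, $mH^2=\theta^{-2}$ and $\log m\asymp\Lambda$.

Index the neurons by $\nu$, and regard the output as a neuron $o$ in layer $L+1$. A set $S$ of neurons is *sparse* if $|S|=O(hm)$. Constants may depend on the implied constant. The coordinate projection onto $S$ is $P_S$. A diagonal matrix is *layer-constant* if it is scalar on each layer.

Let $A$ be the nilpotent matrix whose block from layer $l$ to layer $l+1$ is $\sqrt{2/m}\,W^{(l+1)}$. The vector of all preactivations satisfies $z=W^{(1)}x+A\sigma(z)$, where the first term lies in layer 1. A *gate* is a diagonal matrix $G$ with entries in $[0,1]$. Define
$$J(w,G)=(I-AG)^{-1},\qquad B(w,G)=J(w,G)A,\qquad (M_i\dot w)^{(l)}=\dot W^{(l)}\alpha^{(l-1)}(x_i).$$
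Backpropagation at $x_i$ with gate $G$ returns $M_i^\top J(w,G)^\top e_o$. The matrix $M_iM_j^\top$ is layer-constant, with values $\langle\alpha^{(l-1)}(x_i),\alpha^{(l-1)}(x_j)\rangle$.

Let $\bar G_i$ be the initial activation pattern of $x_i$, with corresponding matrices $\bar J_i,\bar B_i$. For $1\le i\le n$, an *$i$-gate* is a gate that differs from $\bar G_i$ only on a sparse set. Put
$$b_\nu=(\bar B_1)_{o\nu},\qquad d_\nu=\bar z_\nu(x_0)-\bar z_\nu(x_1),\qquad \varrho_\nu=\min_{0\le i\le n}|\bar z_\nu(x_i)| .$$
The next two lemmas are proved in Appendix D.

**Lemma A.1.** *With probability tending to one, the following hold.*

1. *We have $\|\bar W^{(l)}\|\le3\sqrt m$, $|b_\nu|\le C\sqrt{\Lambda/m}$ and $|d_\nu|\le C\theta\sqrt\Lambda$. For $u\in\{h,h'\}$, at most $Cmu$ neurons have $\varrho_\nu\le u$.*
2. *For all sparse $S$, all layer-constant $N$ and all $1\le i,j\le n$,*
$$\|P_S\bar B_iP_S\|\le C\varepsilon,\qquad \big\|P_S\big(\bar J_iN\bar J_j^\top-\Theta_{ij}[N]\big)P_S\big\|\le C\varepsilon\|N\|. \tag{1}$$
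*Here $\Theta_{ij}[N]$ is layer-constant, with value $\sum_{k\le l}N^{(k)}\prod_{q=k}^{l-1}\frac2m\operatorname{tr}(\bar G_i^{(q)}\bar G_j^{(q)})$ on layer $l$.*
3. *For $\Theta_{ij}:=\Theta_{ij}[\bar M_i\bar M_j^\top]$, we have $\Theta_{11}^{(l)}=l+o(1)$ and $(\Theta^{(L+1)}_{ij})_{i,j=1}^n\succeq cI$.*

A hidden neuron is *split* if $z_\nu(x_0)z_\nu(x_1)<0$. Let $V_0$ be the set of initially split neurons. For these, define
$$U_\nu=\frac12-\operatorname{sign}(b_\nu d_\nu)\,\frac{\bar z_\nu(x_0)+\bar z_\nu(x_1)}{2|d_\nu|}\in[0,1].$$

**Lemma A.2.** *Let $\varphi(a,v,U)$ be $a^2$, $|av|$, $|av|U$ or $|a|\min\{c_1|a|,c_2|v|U\}$, with fixed $c_1,c_2\ge0$. For each hidden layer $l$,*
$$\frac1{m\theta}\sum_{\nu\in V_0\text{ in layer }l}\varphi\big(\sqrt{m/2}\,b_\nu,\ d_\nu/\theta,\ U_\nu\big)\ \to\ \frac{\mathbb E[|v|\varphi(a,v,U)]}{\sqrt{2\pi}} .$$

In particular,
$$\theta^{-1}\sum_{V_0}b_\nu^2\to\frac{2L}\pi,\qquad \sum_{V_0}|b_\nu d_\nu|U_\nu\to\Psi(\infty),\qquad \sum_{V_0}|b_\nu d_\nu|\to2\Psi(\infty). \tag{2}$$

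From now on we work on the event of Lemma A.1. The initial loss is bounded in probability. When studying the flow we may therefore also assume $\mathcal L(0)\le C$, at the cost of an arbitrarily small probability.

**Lemma A.3.** *Let $\|w-\bar w\|\le1/\theta$, let $G$ be an $i$-gate, and let $S$ be sparse. Then $\|M_i-\bar M_i\|\le CH$, $\|M_0-M_1\|\le C\theta$, and*
$$\|P_S(J(w,G)-\bar J_i)\|\le C\varepsilon,\qquad \|P_S(B(w,G)-\bar B_i)P_S\|\le C\varepsilon^2 .$$
*Consequently, the second bound in (1) remains true when $\bar J_i$ and $\bar J_j$ are replaced by convex combinations of matrices $J(w,G)$ over $i$-gates and $j$-gates, respectively.*

*Proof.* We have $\|A-\bar A\|\le CH$, so $A,J,B$ have bounded norms. The bounds on $M_i$ follow layer by layer, because $\sigma$ is 1-Lipschitz. The resolvent identity gives, in operator norm,
$$J-\bar J_i=\bar B_i(G-\bar G_i)J+O(H),\qquad B-\bar B_i=\bar B_i(G-\bar G_i)B+O(H).$$
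Enlarge $S$ to contain the support of $G-\bar G_i$. By (1), the first identity gives the bound on $J$, and the second gives $\|P_SBP_S\|\le C\varepsilon$. Using this in the second identity gives the bound $C\varepsilon^2+CH\le C\varepsilon^2$. ∎

## B Proofs of Theorems for deep networks

### B.1 The force on each neuron

Write $\gamma_i=M_i^\top\delta_i$, where $\delta_i$ is a convex combination of backpropagated vectors $J(w,G)^\top e_o$. Let $G_i$ be the current gate $\mathbb 1\{z(x_i)>0\}$. If $\nu$ is hidden and $z_\nu(x_i)\ne0$, then $(\delta_i)_\nu=(G_iA^\top\delta_i)_\nu$. Define
$$k=(I-G_0A^\top)(r_0\delta_0+r_1\delta_1),\qquad p=(r_0+r_1,\,r_2,\dots,r_n).$$
Then $k_o=p_1$. For hidden $\nu$,
$$k_\nu=\begin{cases}0,&\text{if } z_\nu(x_0)z_\nu(x_1)>0,\\ -r_1\operatorname{sign}\big(z_\nu(x_0)-z_\nu(x_1)\big)\,(A^\top\delta_1)_\nu,&\text{if $\nu$ is split.}\end{cases} \tag{3}$$
Put $\chi^2=\|p\|^2+\sum_{\nu\ne o}k_\nu^2$ and $\Theta_{0j}=\Theta_{1j}$.

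**Lemma B.1.** *Let $\|w-\bar w\|\le1/\theta$. Suppose that, outside a sparse set $V\supseteq V_0$, all hidden preactivations are nonzero and have their initial signs. For any $r\in\mathbb R^{n+1}$, the vector $g=\sum_ir_i\gamma_i$ satisfies*
$$c\chi-C\theta|r_0|\le\|g\|\le C\chi+C\theta|r_0|. \tag{4}$$
*For every sparse set $S$ of hidden neurons and $0\le i\le n$,*
$$\big\|P_S\big(J(w,G_i)M_ig-\Theta_{i1}k\big)\big\|\le C\varepsilon(\chi+\theta|r_0|). \tag{5}$$

*Proof.* By the definition of $k$,
$$g=M_1^\top J(w,G_0)^\top k+\sum_{j\ge2}r_jM_j^\top\delta_j+r_0(M_0-M_1)^\top\delta_0 .$$
The vector $k$ is supported on $V\cup\{o\}$, and the gates of $x_0$ are 1-gates. The last term has norm at most $C\theta|r_0|$. By Lemma A.3, the sum of the other terms has squared norm
$$\sum_{\nu\ne o}(\Theta_{11})_{\nu\nu}k_\nu^2+\sum_{i,j\ge1}p_ip_j\Theta^{(L+1)}_{ij}+O(\varepsilon\chi^2).$$
This is $\asymp\chi^2$ by Lemma A.1(3), which proves (4).

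For (5), apply $J(w,G_i)M_i$ to each term and use Lemma A.3 on $S\cup V\cup\{o\}$. The first term gives $\Theta_{i1}k+O(\varepsilon\chi)$. The diagonal parts of the other terms are supported on $o$, so $P_S$ removes them. Their errors are $O(\varepsilon\chi)$ and $O(\varepsilon\theta|r_0|)$, the latter because $M_i(M_0-M_1)^\top$ is layer-constant with norm $O(\theta)$. ∎

**Proof of Proposition 2.1.** The set $V_0$ is sparse, since its members have $\varrho_\nu\le|d_\nu|\le h$. At initialization, (2) and (3) give $\chi^2\asymp\theta r_1^2+\|p\|^2$. Hence (4) gives $\lambda_{\min}(K)\asymp\theta$, $\lambda_{\max}(K)\asymp1$, $\|\gamma_i\|\asymp1$ and $\|\gamma_0-\gamma_1\|\le C\sqrt\theta$. The distance from $\gamma_0$ to the line spanned by $\gamma_1$ is at least $\sqrt{\lambda_{\min}(K)}$. Thus $\phi(0)\asymp\sqrt\theta$. ∎

### B.2 Split neurons are not replaced

A Lipschitz function has derivative zero almost everywhere on its zero set. Hence, along the flow, $\dot z(x_i)=J(w,G)M_i\dot w$ for almost every $t$, whichever gate values are used at vanishing preactivations. It follows that $\dot{\mathcal L}=-\|\dot w\|^2$. Therefore
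$$\|r\|\le C,\qquad\int_0^\infty\|\dot w\|^2dt\le C,\qquad\|w(t)-\bar w\|\le C\sqrt t\le1/\theta\quad(t\le T). \tag{6}$$

For hidden $\nu$, define the indirect velocity and its accumulated size by
$$\xi_{i,\nu}=\dot z_\nu(x_i)-(\Theta_{i1}k)_\nu,\qquad E_\nu(t)=\sum_{i=0}^n\int_0^t|\xi_{i,\nu}|\,dt'.$$
Let $V(t)=V_0\cup\{\nu:\varrho_\nu\le E_\nu(t)\}$.

A neuron outside $V(t)$ keeps all its initial signs on $[0,t]$. Indeed, until one of its preactivations vanishes, (3) gives $k_\nu=0$. Up to that time, each preactivation moves by at most $E_\nu(t)<\varrho_\nu$.

**Lemma B.2.** *The set $V=V(T)$ is sparse, and*
$$\int_0^T\chi^2dt\le C,\qquad \|P_VE(t)\|\le C\varepsilon\sqrt t\ \ (t\le T),\qquad |V\setminus V_0|\le CmH\Lambda^{-2}.$$

*Proof.* Let $t^*$ be the first time at which the continuous function $\max_{|S|\le hm+1}\|P_SE(t)\|^2$ reaches $h^3m$, or $T$ if that is earlier. For $t\le t^*$, at most $hm$ neurons have $E_\nu(t)>h$. All other members of $V(t)$ have $\varrho_\nu\le h$. So $V(t)$ is sparse and Lemma B.1 applies.

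By (4) and (6), $\int_0^t\chi^2\le C(1+\theta^2t)\le C$. By (5) and Minkowski's inequality, every sparse $S$ satisfies
$$\|P_SE(t)\|\le C\varepsilon\int_0^t(\chi+\theta)\,dt'\le C\varepsilon\sqrt t .$$
Now $\varepsilon^2T=H\theta^{-2}\Lambda^{-6}$, whereas $h^3m=H\theta^{-2}\Lambda^3$. Hence $t^*=T$.

Finally, a member of $V\setminus V_0$ has $\varrho_\nu\le h'$ or $E_\nu(T)>h'$. The number of such members is at most $Cmh'+C\varepsilon^2T/h'^2\le CmH\Lambda^{-2}$. ∎

Since $|b_\nu d_\nu|\le C\theta\Lambda/\sqrt m=C\Lambda/(mH)$, we have
$$|S|\le CmH\Lambda^{-2}\quad\Longrightarrow\quad\sum_{\nu\in S}|b_\nu d_\nu|\le C/\Lambda. \tag{7}$$

Let $d(t)=z(x_0)-z(x_1)$, and let $D(t)=f(x_0)-f(x_1)$ be its output coordinate. Let $\hat g_\nu(t)\in[0,1]$ be the slope of the secant of $\sigma$ between $z_\nu(x_1)$ and $z_\nu(x_0)$. If these coincide, take $\hat g_\nu=\mathbb 1\{z_\nu(x_1)>0\}$.

**Lemma B.3.** *Uniformly in $t\le T$,*
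$$D(t)=\sum_{\nu\in V_0}b_\nu d_\nu\big(\hat g_\nu(t)-\hat g_\nu(0)\big)+O(1/\Lambda).$$

*Proof.* The matrix $\hat G=\operatorname{diag}(\hat g)$ is a 1-gate, and $d(t)=W^{(1)}(x_0-x_1)+A\hat G(t)d(t)$. Subtract the same identity at time zero. Since $\|d(0)\|\le C\theta\sqrt m$, we obtain
$$d(t)-d(0)=B(w,\hat G(t))\big(\hat G(t)-\hat G(0)\big)d(0)+O(\theta\|w-\bar w\|).$$
The error is $O(\Lambda^{-4})$ by (6), and $D(0)=O(\theta\sqrt\Lambda)$.

The difference $\hat G(t)-\hat G(0)$ is supported on $V$. By Lemma A.3, replacing $B$ by $\bar B_1$ in the output coordinate costs at most
$$C\varepsilon^2\|P_Vd(0)\|\le C\varepsilon^3\theta\sqrt m=C\Lambda^3\sqrt H\le C/\Lambda .$$
By Lemma B.2 and (7), the neurons of $V\setminus V_0$ contribute $O(1/\Lambda)$. ∎

The summand for $\nu$ is at most $|b_\nu d_\nu|U_\nu$. Hence (2) gives
$$\sup_{t\le T}D(t)\le\Psi(\infty)+o(1). \tag{8}$$
Also, $r_0-r_1=\Delta-D$, so
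$$\mathcal L=\tfrac14(\Delta-D)^2+\tfrac14p_1^2+\tfrac12\sum_{i\ge2}p_i^2 . \tag{9}$$

### B.3 Proof of Theorem 3.1

We first show that
$$\sup_{t\le\tau/\theta}\big|D(t)-\Psi(s(\theta t))\big|\to0. \tag{10}$$
If $\mu=0$, this follows from Lemma B.3 and the last limit in (2). Assume $\mu>0$, so that $H\asymp\theta$ and $\varepsilon^2\asymp\theta\Lambda^2$.

Let $t_1$ be the first time at which $D=\Delta$, or $\tau/\theta$ if that is earlier. On $[0,t_1]$, the function
$$\hat s(t)=\frac\theta2\int_0^t(\Delta-D)\,dt'$$
is bounded and nondecreasing.

**One neuron.** Fix $\nu\in V_0$ in layer $l$, and put
$$q(t)=\operatorname{sign}(b_\nu d_\nu)\frac{z_\nu(x_0)+z_\nu(x_1)}2,\qquad \omega(t)=\frac{|d_\nu(t)|}2,\qquad\omega=\omega(0).$$
The neuron is split exactly when $|q(t)|<\omega(t)$. For a sufficiently large constant $C$, define its error budget
$$\zeta_\nu=C\Big(E_\nu(t_1)+\int_0^{t_1}\big(|(A^\top\delta_1)_\nu-b_\nu|+|b_\nu||p_1|\big)\,dt\Big).$$
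Lemmas A.3 and B.2 give $\|P_{V_0}\zeta\|\le C(\varepsilon\sqrt{t_1}+\varepsilon^2t_1)\le C\Lambda^2$.

The number of $\nu\in V_0$ with $\varrho_\nu\le2\zeta_\nu$ is at most $Cmh'+C\Lambda^4/h'^2\le CmH\Lambda^{-2}$. By (7), these neurons contribute only $O(1/\Lambda)$ to the sum in Lemma B.3 and to the sum in (12) below. So assume $\varrho_\nu>2\zeta_\nu$, which implies $|q(0)|<\omega-2\zeta_\nu$.

Since $\dot d_\nu=\xi_{0,\nu}-\xi_{1,\nu}$, we have $|\omega(t)-\omega|\le\zeta_\nu$, and $d_\nu(t)$ keeps its sign. At almost every time when $z_\nu(x_0)$ or $z_\nu(x_1)$ vanishes, so does its derivative. At such times $|(\Theta_{11}k)_\nu|\le|\xi_{0,\nu}|+|\xi_{1,\nu}|$. At all other times we use (3), with $-r_1=(\Delta-D-p_1)/2$. Together these give
$$\dot q=\dot\Gamma\,\mathbb 1\{|q|<\omega(t)\}+\mathrm{err},\qquad \Gamma(t)=\Theta_{11}^{(l)}|b_\nu|\hat s(t)/\theta,\qquad\int_0^{t_1}|\mathrm{err}|\le\zeta_\nu .$$

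We claim that
$$\big|q(t)-\min\{q(0)+\Gamma(t),\omega\}\big|\le2\zeta_\nu. \tag{11}$$
For the upper bound, $q(t)\le q(0)+\Gamma(t)+\zeta_\nu$. Also $q(t)\le\omega+2\zeta_\nu$, because the force vanishes above $\omega+\zeta_\nu$.

For the lower bound, the force is nonnegative, so $q(t)\ge q(0)-\zeta_\nu>-\omega(t)$. If $q<\omega-\zeta_\nu$ throughout $[0,t]$, the force is always on and $q(t)\ge q(0)+\Gamma(t)-\zeta_\nu$. Otherwise $q(t)\ge\omega-2\zeta_\nu$. This proves (11).

**Summing over neurons.** The quantity $2\omega(t)\operatorname{sign}(b_\nu d_\nu)(\hat g_\nu(t)-\frac12)$ equals $q(t)$ clipped to $[-\omega(t),\omega(t)]$. Moreover, $\omega-q(0)=|d_\nu|U_\nu$. By (11), the summand in Lemma B.3 is therefore $|b_\nu|\min\{\Gamma(t),|d_\nu|U_\nu\}+O(|b_\nu|\zeta_\nu)$. By Cauchy–Schwarz, the errors sum to $O(\varepsilon\Lambda^2)=o(1)$. Thus
$$D(t)=\sum_{\nu\in V_0}|b_\nu|\min\big\{(\Theta_{11})_{\nu\nu}|b_\nu|\hat s(t)/\theta,\ |d_\nu|U_\nu\big\}+o(1). \tag{12}$$

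For each fixed value of $\hat s$, Lemmas A.1(3) and A.2 show that this sum tends to $\Psi(\hat s)$. By monotonicity, the convergence is uniform on bounded intervals. Hence $D=\Psi(\hat s)+o(1)$ on $[0,t_1]$, and Grönwall's inequality gives $\hat s(t)=s(\theta t)+o(1)$ there.

By uniqueness for the differential equation, $\Psi(s(\tau))<\Delta$. Therefore $t_1=\tau/\theta$ with probability tending to one, and (10) follows.

**The loss.** Equations (9) and (10) give the required lower bound on $\mathcal L(\tau/\theta)$. Since $\int_0^T\|p\|^2\le C$, some $t\in[\tau/\theta-\theta^{-1/2},\tau/\theta]$ has $\|p(t)\|^2\le C\sqrt\theta$. Applying (9) and (10) at this time, and using $\mathcal L(\tau/\theta)\le\mathcal L(t)$, gives the upper bound. ∎

### B.4 Proofs of Theorems 3.2 and 4.1

*Theorem 3.2.* Note that $\Psi(\infty)/\Delta=\lim\sqrt{m/m_*}$. The lower bound follows from (8) and (9). For the upper bound, fix $\tau$. Eventually $\mathcal L(t)\le\mathcal L(\tau/\theta)$. Apply Theorem 3.1 and let $\tau\to\infty$, so that $\Psi(s(\tau))\to\min\{\Delta,\Psi(\infty)\}$. ∎

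*Theorem 4.1.* Lemmas A.3 and B.2 give $\|\gamma_i(t)-\gamma_i(0)\|\le C\varepsilon$, which proves the first statement. Next,
$$\dot w=\tfrac12(\Delta-D)(\gamma_0-\gamma_1)+O(\|p\|).$$
If $\lim m/m_*<1$, then (8) gives $\Delta-D\ge c$ on $[0,T]$. By (6) and Lemma B.2, $\int_0^T\|\gamma_0-\gamma_1\|^2dt\le C$. Hence $\|\gamma_0-\gamma_1\|^2\le\theta^2\Lambda^9$ outside a set of measure $CT/\Lambda$. Both bounds follow, because $\|\gamma_i\|\asymp1$ and $\lambda_{\min}(K)\le\frac12\|\gamma_0-\gamma_1\|^2$. ∎

## C Proofs of Theorems for two-layer networks

The notation of Appendices A and B is not used here.

### C.1 Proof of Theorem 5.1

Write a neuron's weight vector as $(u,v)$, and its preactivations as $z_1,\dots,z_4$. Its *active set* $\{i:z_i>0\}$ is empty, full, a proper prefix, or a proper suffix of $\{1,2,3,4\}$.

**The eigenvalue.** For a Gaussian neuron, each of the six proper prefixes and suffixes has probability $\theta/\pi$. Moreover,
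$$r^\top K^\infty r=\mathbb E\Big(\sum_{i\text{ active}}r_i\Big)^2+O(\theta^2\|r\|^2).$$
The six partial sums determine $r$, so $\lambda\ge c\theta$. Taking $r=(1,-1,0,0)$ gives $\lambda\le C\theta$.

**The induction.** Let $\delta$ be a small absolute constant. The symbols $O(\cdot)$ below hide absolute constants. Let $F$ be the initial output at the input $(1,0)$, and choose $B\ge1$ with $\mathbb P(|F|>B)\le\beta/3$. Constants $c,C$ may depend on $\delta$ and $B$, but not on $c_0$, which is chosen last.

We assume that $|F|\le B$ and that all neurons have $|v(0)|\le1/\theta$. The latter fails with probability at most $2me^{-1/(2\theta^2)}\le\beta/3$. Put $\psi=Y/\sqrt m$. The width assumption says that
$$\theta^2/\sqrt{c_0}\le\psi\le\sqrt{c_0}.$$

Let $\mathbf c,\mathbf s\in\mathbb R^4$ be the cosine and sine columns of $X$. They are orthogonal. Let $f_t$ be the vector of predictions at step $t$, and define $S_t$ and $e_t$ by
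$$S_t=\eta\sum_{t'<t}XX^\top r_{t'},\qquad f_t=F\mathbf c+\tfrac12S_t+e_t .$$
We prove by induction that
$$\|e_t\|\le\delta Y\quad\text{for all }t. \tag{13}$$

To see that this suffices, split $y/Y$ into its projection onto $\mathbf s$ and the remainder:
$$y_{\rm lin}=(-0.9,-0.3,0.3,0.9)+O(\theta^2),\qquad y_{\rm res}=(-0.1,0.3,-0.3,0.1)+O(\theta^2).$$
The vector $y_{\rm res}$ is orthogonal to $\mathbf c$, $\mathbf s$ and $S_t$. So (13) gives $\mathcal L_t\ge\frac12(0.2-O(\delta))Y^2\ge0.09Y^2$.

Assume (13) up to step $N$. All statements below concern residuals up to step $N$ and weights up to step $N+1$.

**Step 1: the residual.** We have $S_{t+1}=S_t+\eta XX^\top(y-F\mathbf c-\frac12S_t-e_t)$. This recursion decouples along $\mathbf c$ and $\mathbf s$. Put
$$\pi_t=(1-\eta\|\mathbf c\|^2/2)^t,\qquad\rho_t=(1-\eta\|\mathbf s\|^2/2)^t.$$
In each direction, the errors $e_t$ enter $S_t/2$ with weights of total size at most one. Hence
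$$\begin{aligned}\tfrac12S_t&=-F(1-\pi_t)\mathbf c+Y(1-\rho_t)y_{\rm lin}+O(\delta Y),\\ r_t&=F\pi_t\mathbf c+Y(\rho_ty_{\rm lin}+y_{\rm res})+O(\delta Y).\end{aligned} \tag{14}$$
In particular, $\|S_t\|$ and $\|r_t\|$ are at most $CY$.

Let $t_0,t_1,t_2$ be the first steps with $B\pi_t\le\delta$, with $\rho_t\le0.9$, and with $\rho_t<1/2$, respectively. Since $\|\mathbf c\|^2\asymp1$ and $\|\mathbf s\|^2\asymp\theta^2$,
$$\eta t_0\le C,\qquad \rho_{t_0}\ge1-\delta,\qquad \eta(t_1-t_0)\asymp\eta(t_2-t_1)\asymp\theta^{-2}.$$

**Step 2: one neuron.** It suffices to treat $a_j=+1$. Reversing the order of the points and negating $r,S,F$ preserves (14) and exchanges the two signs.

Call $(S_{t+1}-S_t)/\sqrt m$ the *free increment*. It is the increment of $z$ when the active set is full. For $t\ge t_0$, equation (14) shows that every $z_i$ changes in one step by $\eta\psi(\Sigma+O(\delta))$, where $\Sigma$ is as follows.

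| Active set | $\Sigma$ |
|---|---|
| full | $0$ |
| $\{4\}$ or $\{2,3,4\}$ | $0.9\rho_t+0.1$ |
| $\{3,4\}$ | $1.2\rho_t-0.2$ |
| $\{1\}$ or $\{1,2,3\}$ | $-(0.9\rho_t+0.1)$ |
| $\{1,2\}$ | $-(1.2\rho_t-0.2)$ |

For small $\delta$, we obtain three rules for $t\ge t_0$.

- **(a)** Each coordinate of the free increment has size at most $0.01\eta\psi$.
- **(b)** On a proper suffix, every $z_i$ rises by an amount in $[0.09,1.01]\eta\psi$, provided that $t<t_2$ or the suffix is $\{2,3,4\}$.
- **(c)** On a proper prefix, every $z_i$ falls by at least $0.09\eta\psi$, provided that $t<t_2$.

A neuron with empty active set never moves again.

Each step changes $v$ by at most $C\eta\theta\psi$. Hence, for $t\le t_2$,
$$|z_1-z_4|\le6\theta|v(0)|+C\psi\le6+C\psi. \tag{15}$$
If rule (b) or (c) acts throughout $[t_0,t_1)$ or $[t_1,t_2)$, it moves $z_1$ by at least $c\psi\theta^{-2}$. For small $c_0$, this exceeds $6+C\psi$. There are two cases.

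*Case 1: $z_4\le0$ at some step in $[t_0,t_1]$.* From the first such step, rule (c) keeps $z_4\le0$ and lowers every $z_i$ until the active set is empty. By (15), this happens by step $t_2$.

*Case 2: $z_4>0$ throughout $[t_0,t_1]$.* By (15) and (b), $z_1$ becomes positive by step $t_1$. By (a) and (b), $z_1(t_1)\ge-0.01\psi$. We claim that for all $t\ge t_1$,
$$z_1\ge-0.01\psi,\qquad z_4\ge0.1\psi. \tag{16}$$
Since $z_2\sin6\theta=z_1\sin4\theta+z_4\sin2\theta$, these inequalities force the active set to be full or $\{2,3,4\}$. Rules (a) and (b) then preserve the first inequality at the next step.

As long as only (a) and (b) have been used since $t_0$, every increment of $z_4$ is at least the free increment. For $t\ge t_1$, equation (14) therefore gives
$$z_4(t)\ge\frac{(S_t-S_{t_0})_4}{\sqrt m}=\psi\big(1.8(\rho_{t_0}-\rho_t)+O(\delta)\big)\ge0.1\psi .$$
This proves (16) by induction.

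Thus the two active sets whose force changes sign, $\{1,2\}$ and $\{3,4\}$, never occur from step $t_2$ on. Every move after $t_0$ is governed by (a), (b) or (c).

**Step 3: closing the induction.** Put $R=\theta|v(0)|+\psi$. Call a neuron *far* if $|u(0)|>C_1R$, and *near* otherwise. Since $\|S_t\|/\sqrt m\le C\psi$, we can choose $C_1$ so that a far neuron has a full active set at all times if $u(0)>0$, and an empty one otherwise. It contributes $S_t/m$ or $0$ to $f_t-f_0$.

We claim that a near neuron always has $\sigma(z_i)\le CR$. Up to step $t_0$ we have $|z_i|\le CR$, because $\eta t_0\le C$. Afterwards, while $z_4>0$, we can write $z(t)$ as $z(t_0)+(S_t-S_{t_0})/\sqrt m$ plus a sum of corrections. There is one correction for each step with $z_1\le0$. By (a) and (b), all coordinates of a correction lie in $[0.08,1.02]\eta\psi$.

Just before the latest correction we had $z_1\le0$. Hence the corrections sum to at most $CR$ in the first coordinate, and so in every coordinate. Once $z_4\le0$, the preactivations no longer increase. This proves the claim.

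Let $\vartheta$ be the fraction of neurons that are far and have $u(0)>0$. We have shown that
$$\|e_{N+1}\|\le Q:=\|f_0-F\mathbf c\|+CY|\vartheta-\tfrac12|+\frac C{\sqrt m}\sum_{j\text{ near}}R_j .$$
The variable $Q$ depends only on the initialization, and $\|e_0\|\le Q$ as well.

The random signs give $\mathbb E\|f_0-F\mathbf c\|\le C\theta$. Given $v(0)$, a neuron is near with probability at most $CR$. Hence
$$\mathbb EQ\le C\theta+CY(\theta+\psi+m^{-1/2})+C\sqrt m\,(\theta^2+\psi^2)\le C\sqrt{c_0}\,Y.$$
For small $c_0$, Markov's inequality gives $Q\le\delta Y$ with probability at least $1-\beta/3$. On this event the induction closes for every $N$. ∎

### C.2 Proofs of Proposition 5.2 and Corollary 5.3

*Proposition 5.2.* Put $R=10^{-3}\lambda/\|X\|^2$. By the matrix Chernoff, scalar Chernoff and Markov inequalities, the following hold with probability at least $1-\beta$:

- the initial Jacobian $J_0$ satisfies $J_0J_0^\top\succeq\frac\lambda2I$;
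- for each $i$, at most $2Rm$ neurons have $|w_j(0)\cdot x_i|\le R$;
- $\|r_0\|^2\le C_\beta(\|y\|^2+n)$.

Suppose every neuron is within $R$ of its initial value. Then $(J-J_0)(J-J_0)^\top$ is the entrywise product of $XX^\top$ and a positive semidefinite matrix with diagonal at most $2R$. So $\|J-J_0\|^2\le2R\|X\|^2=\lambda/500$.

Assume the stated decay holds up to step $t$. Up to step $t+1$, each neuron has then moved by at most
$$\frac{\eta\|X\|}{\sqrt m}\sum_{t'\le t}\|r_{t'}\|\le\frac{16\|X\|\|r_0\|}{\lambda\sqrt m}\le R.$$
Let $\tilde J$ be the average Jacobian over the segment between iterates $t$ and $t+1$. Then $r_{t+1}=r_t-\eta\tilde JJ_t^\top r_t$, and
$$\|J_t^\top r_t\|^2\ge\tfrac\lambda4\|r_t\|^2,\qquad\|(\tilde J-J_t)^\top r_t\|\le\tfrac14\|J_t^\top r_t\|,\qquad\eta\|\tilde J\|^2\le1.$$
Expanding the square gives $\|r_{t+1}\|^2\le\|r_t\|^2-\frac\eta2\|J_t^\top r_t\|^2\le(1-\eta\lambda/8)\|r_t\|^2$. ∎

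*Corollary 5.3.* The upper bound is Proposition 5.2. For the lower bound, take the four points with $Y=\sqrt n$ and $\theta=C\lambda_0$, where $C$ is large enough that $\lambda\ge\lambda_0$. Add $n-4$ orthonormal inputs, orthogonal to their plane, with label zero. The matrix $K^\infty$ is block diagonal, and the new inputs do not affect the dynamics in the plane. Apply Theorem 5.1 with $\beta=1/4$. ∎

## D Technical proofs

All quantities in this appendix are taken at initialization. We first show that, in every hidden layer,
$$\|\alpha(x_i)\|\to1,\qquad \frac{\|\alpha(x_0)-\alpha(x_1)\|}\theta\to1,\qquad\frac{\langle\alpha(x_1),\alpha(x_0)-\alpha(x_1)\rangle}\theta\to0. \tag{17}$$
These limits hold at the input. Suppose they hold in one layer, and condition on it. The pairs $(z_\nu(x_1),d_\nu/\theta)$ of the next layer are then i.i.d. Gaussian, with covariance tending to $I$. The quotient $(\sigma(z_\nu(x_0))-\sigma(z_\nu(x_1)))/\theta$ is bounded by $|d_\nu|/\theta$. It equals $\mathbb 1\{z_\nu(x_1)>0\}\,d_\nu/\theta$ outside an event of probability $O(\theta)$. Chebyshev's inequality gives (17) in the next layer.

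### D.1 Proof of Lemma A.1

The bound on $\|W^{(l)}\|$ is standard. Given the lower layers, the preactivations of a layer are i.i.d. Gaussian, and so are the $d_\nu$. Gaussian and binomial tail bounds, with (17), give the statements about $d_\nu$ and $\varrho_\nu$.

Let $W$ be a standard Gaussian matrix with $m$ columns and at most $m$ rows. Let $Q$ be a fixed $m\times m$ matrix of bounded norm, and let $1\le s\le m/\log m$. With probability tending to one, simultaneously for all $|S|,|S'|\le s$,
$$\|P_SWQP_{S'}\|\le C\sqrt{s\log m},\qquad\|P_S(WQW^\top-(\operatorname{tr}Q)I)P_S\|\le C\sqrt{ms\log m}. \tag{18}$$
Indeed, for fixed unit test vectors, the Gaussian tail bound and the Hanson–Wright inequality give failure probability $e^{-C's\log m}$, with $C'$ as large as we wish. The supports and their $1/4$-nets contribute only $e^{O(s\log m)}$ choices.

Every nonzero block of $B_i$ in row layer $l$ has the form $\sqrt{2/m}\,W^{(l)}Q$. Here $Q$ has bounded norm and depends only on lower layers. Conditioning on those layers, (18) with $s=O(hm)$ gives the first bound in (1). With $s=1$ it gives the bound on $b_\nu$.

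For the second bound in (1), it suffices by linearity to take $N$ to be the projection onto one layer $k$. The $(l,l')$ block of $J_iNJ_j^\top$ is $Z^{l,l'}=J_i^{l,k}(J_j^{l',k})^\top$, and it vanishes unless $l,l'\ge k$. For $l>l'$, it again has the form $\sqrt{2/m}\,W^{(l)}Q$ with $Q$ depending only on lower layers. The case $l<l'$ follows by transposition. On the diagonal, $Z^{k,k}=I$ and
$$Z^{l,l}=\tfrac2m\,W^{(l)}\,G_i^{(l-1)}Z^{l-1,l-1}G_j^{(l-1)}\,W^{(l)\top}.$$
By (18), this is within $C\varepsilon$, on sparse sets, of the scalar $\frac2m\operatorname{tr}\big(G_i^{(l-1)}Z^{l-1,l-1}G_j^{(l-1)}\big)$. The trace involves only diagonal entries of $Z^{l-1,l-1}$. Induction on $l$, applied to singletons, gives the stated product.

For part 3, the limit $\Theta_{11}^{(l)}\to l$ follows from (17) and $\frac2m\operatorname{tr}G_i^{(q)}\to1$. The matrix $(\Theta_{ij}^{(L+1)})$ is a sum of entrywise products of positive semidefinite matrices. Its $k=1$ term contains a factor converging to $\big((x_i\cdot x_j)(\pi-\theta_{ij})/\pi\big)_{ij}$. This limit is positive definite for pairwise non-parallel inputs [6, Theorem 3.1]. The other factors have diagonals tending to one. Schur's inequality $\lambda_{\min}(P\circ P')\ge\lambda_{\min}(P)\min_iP'_{ii}$ completes the proof. ∎

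### D.2 Proof of Lemma A.2

Fix a hidden layer $l$, and let $\alpha=\alpha^{(l)}(x_1)$ and $\delta=\partial f(x_1)/\partial z^{(l+1)}$. Then $\sqrt{m/2}\,b^{(l)}=W^{(l+1)\top}\delta$. The vector $\delta$ depends on $W^{(l+1)}$ only through $W^{(l+1)}\alpha$. By homogeneity, $\langle\delta,W^{(l+1)}\alpha\rangle=f(x_1)$. Gaussian conditioning therefore gives
$$\sqrt{m/2}\,b^{(l)}=\|\delta\|\,g+\frac{f(x_1)-\|\delta\|\langle g,\alpha\rangle}{\|\alpha\|^2}\,\alpha,$$
where $g\sim\mathcal N(0,I_m)$ is independent of $W^{(1)},\dots,W^{(l)}$.

At the output, $\delta=1$, and the corresponding vector in layer $l$ is $G_1^{(l)}b^{(l)}$. Downward induction using the display shows that $\|\delta\|\to1$ in every layer. The coefficient of $\alpha$ is bounded in probability, and $\max_j|\alpha_j|\to0$. Hence
$$\big|\sqrt{m/2}\,b_\nu-g_\nu\big|\le o(1)\,(1+|g_\nu|)$$
uniformly over the layer.

Each test function is locally Lipschitz in $a$, with constant $O(1+|a|+|v|)$. This includes the dependence of $U$ on the sign of $a$, since the test functions vanish continuously at $a=0$. We may thus replace $\sqrt{m/2}\,b_\nu$ by $g_\nu$.

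Now condition on the layers below $l$, and write the midpoint $(z_\nu(x_0)+z_\nu(x_1))/2$ as $|d_\nu|\rho$. The neuron is split exactly when $|\rho|<1/2$. By (17), the midpoint and $v=d_\nu/\theta$ are jointly Gaussian with covariance tending to $I$. So, on the split event, the density of $(v,\rho)$ divided by $\theta$ converges, with Gaussian domination, to
$$\frac{|v|}{\sqrt{2\pi}}\cdot\frac{e^{-v^2/2}}{\sqrt{2\pi}} .$$
Under this limit, $U=\frac12-\operatorname{sign}(av)\rho$ is uniform on $[0,1]$ given $(a,v)$. The conditional mean of the normalized sum therefore has the stated limit. Its summands are conditionally independent, and its conditional variance is $O(1/(m\theta))\to0$. ∎
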